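# Sharp accuracy limits for continuously refined sample approximations of nonconvex–nonconcave minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorant approximation of Luo, Liu, Liu, and Chen improves each of $N$ samples through one projected gradient step. For well-spread samples, it approximates the value function of a smooth minimax problem with error $O(N^{-2/m})$, where $m$ is the inner dimension. We determine what further work on each sample can gain. The inner set is $[0,1]^m$, and each sample may be replaced by any continuous function of the outer variable, chosen in advance with complete knowledge of the objective. When the outer set is a unit ball of dimension $n\ge C_mN\log(N+1)$, the worst-case error is still of order $N^{-2/m}$. If, in addition, $m\ge2$ and the inner problem has no spurious local maximizers, the exact order is $N^{-2/(m-1)}$, and the lower bound holds even under a strict saddle condition. On the hard instances, every minimizer of every such approximation is a global maximizer of the true value function. The obstruction is topological, and it disappears when $N>n$.

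## 1. Introduction

This paper studies how accurately finitely many inner responses can represent the minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is a nonempty compact convex set, $\mathcal Y=[0,1]^m$, and $f$ is smooth. No convexity in $x$ or concavity in $y$ is assumed. We regard $m$ as fixed and allow $n$ to be large, as in the following application.

**Example 1 (Adversarial training with restarts).** Let $x$ be the weights of a large model, let $y$ describe a perturbation with few parameters, and let $f$ be the training loss. A common substitute for the inner maximum runs projected gradient ascent from $N$ starting points and keeps the best outcome (cf. Madry et al. 2018). Once the starting points, step sizes, and number of steps are fixed, each of the $N$ end points depends continuously on $x$.

The order of play in (1) is expressed by
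$$\nu^*:=\min_{x\in\mathcal X}V(x),\qquad V(x):=\max_{y\in\mathcal Y}f(x,y).\tag{P}$$
We use the smoothness conditions of Luo et al. (2026), with the constants normalized to one.

**Assumption 1.** The function $f$ is $C^2$ near $\mathcal X\times\mathcal Y$. On $\mathcal X\times\mathcal Y$, the maps $f$, $\nabla f$, and $\nabla^2_{xy}f$ are $1$-Lipschitz.

Take samples $y_1,\dots,y_N\in\mathcal Y$ with coverage radius $\beta_N:=\max_{y\in\mathcal Y}\min_j\|y-y_j\|$. The standard approximation $\overline V_N(x):=\max_jf(x,y_j)$ has error $O(\beta_N)$ (Jiang and Chen 2023). For $\widehat L>1$, Luo et al. (2026) introduced
$$q(x,y):=f(x,y)+\max_{z\in\mathcal Y}\Big\{\langle\nabla_yf(x,y),z-y\rangle-\frac{\widehat L}2\|z-y\|^2\Big\},\qquad V_N(x):=\max_jq(x,y_j).$$
Their Theorem 1 states that
$$0\le V(x)-V_N(x)\le\widehat L\beta_N^2,\qquad\forall x\in\mathcal X.\tag{2}$$
On a regular grid, the right-hand side is $O(N^{-2/m})$.

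The maximum defining $q$ is attained at the projected gradient step $T(x,y):=\Pi_{\mathcal Y}(y+\widehat L^{-1}\nabla_yf(x,y))$, and smoothness gives $q(x,y)\le f(x,T(x,y))$. The gain in (2) therefore comes from moving each sample by one step. This leads us to ask:

> *how much more accurate can the approximation become if unlimited work is spent on moving each sample?*

We keep one restriction, which gradient methods for the outer problem make natural: each moved sample depends continuously on $x$. A continuous map $z:\mathcal X\to\mathcal Y$ is called a *response*. A family $Z=(z_1,\dots,z_N)$ of responses defines the problem
$$\min_{x\in\mathcal X}\Big\{V_Z(x):=\max_{j}f(x,z_j(x))\Big\}.\tag{$\mathrm P_Z$}$$
The best accuracy attainable with $N$ responses is
$$\mathcal E_N(f):=\inf_Z\max_{x\in\mathcal X}\big(V(x)-V_Z(x)\big).$$
The infimum is taken after $f$ is known, and no modulus of continuity is imposed. Choosing $z_j=T(\cdot,y_j)$ and using (2) gives $\mathcal E_N(f)=O(N^{-2/m})$.

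The closest earlier work on $(\mathrm P_Z)$ is that of Fiez et al. (2021), who proposed this surrogate with smooth algorithms as responses and showed how to compute its stationary points. Turan et al. (2023) use affine responses in semi-infinite programming and bound the number needed when the inner solution map is regular. We know of no earlier lower bound on the rate of $\mathcal E_N$.

Oracle lower bounds do not supply one. Maximizing a $C^2$ function on $\mathcal Y$ from $M$ evaluations has worst-case error of order $M^{-2/m}$ (Nemirovski and Yudin 1983, Novak 1988). With $t$ evaluations per sample, this gives only $(Nt)^{-2/m}$, which vanishes as $t$ grows. Recent lower bounds for minimax stationarity also count queries (Bernasconi et al. 2026, Pan and Li 2026). Our viewpoint is closer to that of Smale (1987), who counted the continuous branches needed to approximate the roots of a polynomial.

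### 1.1. Contributions

Let $\mathcal X$ be the unit ball, let $n\ge C_mN\log(N+1)$, and impose Assumption 1. We obtain the following worst-case orders, with constants depending only on $m$.

| Condition on the inner problem | $\sup_f\mathcal E_N(f)$ | Reference |
|---|---|---|
| none | $\Theta(N^{-2/m})$ | Theorem 1 and (2) |
| no spurious local maximizers, $m\ge2$ | $\Theta(N^{-2/(m-1)})$ | Theorems 2 and 3 |
| strict saddles, $m\ge2$ | $\Theta(N^{-2/(m-1)})$ | Theorems 2 and 3 |
| Polyak–Łojasiewicz (PL) | $0$ | Remark 2 |

By the first row, the one-step majorant on a grid is optimal in order among all continuous refinements. The next two rows are our main result: an inner landscape in which every local maximizer is global saves exactly one dimension. The lower bounds hold for optimal values and for the true objective value at the computed minimizer, as well as for the uniform error.

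Some restriction on $n$ is necessary. For $\mathcal X=[0,1]^n$ and no condition on the inner problem, the worst-case error is $\Theta(N^{-2/m})$ for every $N\le n$ and is zero for every $N>n$ (Proposition 1).

### 1.2. Notations and definitions

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B$ for the closed unit ball of $\mathbb R^n$, $\Pi_{\mathcal Y}$ for the projection onto $\mathcal Y$, and $\Delta$ for the Laplacian. In constructions, smooth means $C^\infty$. The positive constants $c_m,C_m$ depend only on $m$, and $C$ is absolute. Their values may change between occurrences. A *KKT point* of a function $F$ on a cube is a point $w$ of the cube with $\langle\nabla F(w),w'-w\rangle\le0$ for all $w'$ in the cube.

**Definition 1 (Response model).** A continuous function $U:\mathcal X\to\mathbb R$ is an *$N$-response model* of $f$ if there is a family $Z$ of $N$ responses such that
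$$\min_{y\in\mathcal Y}f(x,y)\le U(x)\le V_Z(x),\qquad\forall x\in\mathcal X.$$

The functions $\overline V_N$, $V_N$, and $V_Z$ are all $N$-response models.

### 1.3. Organization

Section 2 presents the lower bounds. Section 3 constructs responses that attain the order $N^{-2/(m-1)}$, and Section 4 concludes. The proofs are collected in Appendices A and B.

## 2. Relationships between problems (P) and $(\mathrm P_Z)$, and lower bounds

In our hard instances, $x$ encodes $N$ points of $\mathcal Y$, and $f(x,\cdot)$ has a pit at each of them. Brouwer's fixed point theorem then gives an $x$ at which every response lies in a pit. Two difficulties arise. The encoding must fit into the unit ball with bounded derivatives. For the main result, the pits must also never create a spurious local maximizer, however they are arranged.

### 2.1. Preliminaries

Fix an integer $R\ge1$ and use the variable $w=Ry\in[0,R]^m$. Let $\Gamma:=\{0,\dots,R\}^m$ be the grid graph, in which vertices at distance one are neighbors, and put
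$$K:=(R+1)^m,\qquad\eta:=\frac1{10K}.$$
Let $\mathcal P:=([0,R]^m)^N$ be the set of configurations $p=(p_1,\dots,p_N)$. Diameters and Lipschitz constants on $\mathcal P$ refer to the maximum norm. For $v\in\Gamma$, define the $1$-Lipschitz function
$$b_v(p):=\min\Big\{1,\ \big(\min_j\|v-p_j\|_\infty-1\big)_+\Big\}.$$
For each $p$, at most $4^mN$ vertices have $b_v(p)<1$.

We call $2$-Lipschitz functions $h_v:\mathcal P\to[-1,1]$, $v\in\Gamma$, a *height system* if, for every $p$,

- **(H1)** $h_v(p)\le0$ whenever $\|v-p_j\|_\infty\le1$ for some $j$;
- **(H2)** $h_v(p)=1$ for some $v$.

In particular, $(b_v)$ is a height system when $K>4^mN$.

To interpolate heights, let $\Sigma:=\{0,\frac12,1,\dots,R\}^m$, and put $\Gamma(\sigma):=\{v\in\Gamma:\|v-\sigma\|_\infty\le\frac12\}$ for $\sigma\in\Sigma$. Fix a smooth even function $\lambda$ with $\lambda=1$ on $[0,\frac18]$, $\lambda'<0$ on $(\frac18,\frac38)$, $\lambda=0$ on $[\frac38,\infty)$, and $\lambda(t)+\lambda(\frac12-t)=1$ on $[0,\frac12]$. For $a\in[-1,1]^\Sigma$, set
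$$H_a(w):=\sum_{\sigma\in\Sigma}a_\sigma\prod_{l=1}^m\lambda(w_l-\sigma_l).$$
On $[0,R]^m$, the value $H_a(w)$ is a convex combination of those $a_\sigma$ with $\|w-\sigma\|_\infty<\frac38$. It equals $a_\sigma$ when $\|w-\sigma\|_\infty\le\frac18$.

The next lemma places $\mathcal P$ in the unit ball. It uses the random Fourier features of Rahimi and Recht (2007) and is proved in Appendix A.1.

**Lemma 1.** *Let $d:=mN$ and $\delta\in(0,1)$, and suppose that*
$$\lfloor n/2\rfloor>128\,d\log(65Rd/\delta).\tag{3}$$
*There are a continuous map $\Psi:\mathcal P\to\mathcal B$, an open set $\Omega\supset\Psi(\mathcal P)$, probability measures $\mu_x$ on $\mathcal P$ indexed by $x\in\mathbb R^n$, and smooth functions $\chi_1,\chi_2:\mathbb R^n\to[0,1]$ with the following properties.*

*(a) For $x\in\Omega$, the measure $\mu_x$ is carried by a set $\mathcal P(x)$ of diameter at most $\delta$. Moreover, $p\in\mathcal P(\Psi(p))$ for all $p$.*

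*(b) If $\alpha:\mathcal P\to\mathbb R$ is $\Lambda$-Lipschitz, then $x\mapsto\int\alpha\,d\mu_x$ is smooth. On $\Omega$, its gradient and Hessian have norm at most $Cn^3\Lambda\delta$.*

*(c) We have $\chi_1=1$ on $\Psi(\mathcal P)$, $\operatorname{supp}\chi_1\subset\Omega$, $\chi_2=1$ on $\operatorname{supp}\chi_1$, and $\chi_2(0)=0$. On $\mathcal B$, the gradients and Hessians of $\chi_1$ and $\chi_2$ have norm at most $C$.*

### 2.2. Lower bounds for optimal values and minimizer sets

Our first theorem assumes only smoothness. Its proof is in Appendix A.2.

**Theorem 1.** *For every $m\ge1$, there are $c_m,C_m>0$ such that the following holds. Let $N\ge1$, $n\ge C_mN\log(N+1)$, and $\mathcal X=\mathcal B$. There exist a smooth $f$ satisfying Assumption 1 and a number $\varepsilon\ge c_mN^{-2/m}$ such that every $N$-response model $U$ of $f$ satisfies*
$$\min_{\mathcal X}U\le\nu^*-\varepsilon,\qquad V(\bar x)=\max_{\mathcal X}V=\nu^*+\varepsilon\quad\text{for all }\bar x\in\arg\min_{\mathcal X}U.\tag{4}$$
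*In particular, $\mathcal E_N(f)\ge\varepsilon$.*

**Remark 1.** Since a regular grid has $\beta_N=O(N^{-1/m})$, no response model can replace (2) by an $o(\beta_N^2)$ bound that is uniform in $n$. The instance depends on $N$ but not on the responses. Thus (4) holds for every realization of samples drawn before the outer minimization, as they are in the method of Luo et al. (2026). The theorem does not cover discontinuous rules, or an objective averaged over freshly drawn samples.

### 2.3. Lower bounds under a strict saddle condition

We next consider inner problems that are favorable to local search.

**Assumption 2 (No spurious local maximizers).** For every $x\in\mathcal X$, each local maximizer of $f(x,\cdot)$ on $\mathcal Y$ is global.

**Assumption 3 (Strict saddles).** For every $x\in\mathcal X$, each KKT point $y$ of $f(x,\cdot)$ on $\mathcal Y$ that is not a global maximizer satisfies $\nabla_yf(x,y)=0$ and $\operatorname{tr}\nabla^2_{yy}f(x,y)>0$.

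A positive trace is stronger than the positive eigenvalue in the usual strict saddle condition (Lee et al. 2016). It gives positive curvature along some coordinate axis, and one of the two directions of that axis is feasible. Hence Assumption 3 implies Assumption 2.

The heights $b_v$ are unsuitable here, because pits can surround a high vertex. We repair them by directing an ascent toward the connected component that contains most of the grid. Such components appear in lower bounds for local search (Llewellyn et al. 1989) and in the theory of tree-width (Seymour and Thomas 1993). The repair below is Lipschitz in the configuration, as shown in Appendix A.3.

**Lemma 2.** *If $(R+1)^{m-1}>2m4^mN$, there is a height system that also satisfies, for every $p$,*

- **(H3)** *if $h_v(p)<\frac45$, then $h_u(p)\ge h_v(p)+\eta$ for some neighbor $u$ of $v$.*

Interpolation can create local maximizers even when (H3) holds. We remove them with barriers of the type used in Hopf's maximum principle (Gilbarg and Trudinger 2001, Chapter 3). Give each directed edge $e=(v,u)$ of $\Gamma$ a weight $\theta_e\in[0,1]$. A pair $(a,\theta)$ with $a\in[-1,1]^\Sigma$ is *admissible* if

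- **(A1)** $a_\sigma\le a_{\sigma'}$ whenever $\Gamma(\sigma')\subset\Gamma(\sigma)$;
- **(A2)** $\theta_{(v,u)}>0$ implies $a_{(v+u)/2}=a_v\le a_u-\eta/4$;
- **(A3)** every $v\in\Gamma$ with $a_v\le\frac34$ has a neighbor $u$ with $\theta_{(v,u)}=1$.

**Lemma 3.** *Let $G(w):=-\sum_l\sin^4(\pi w_l)$. There are a constant $\tau_m>0$ and smooth functions $B_e$ such that, for every admissible $(a,\theta)$, the function*
$$F_{a,\theta}:=H_a+\tau_m\eta\Big(G+\sum_e\theta_eB_e\Big)$$
*satisfies $|F_{a,\theta}-H_a|\le\frac1{12}$, and each of its KKT points $w$ on $[0,R]^m$ with $F_{a,\theta}(w)\le\frac23$ satisfies*
$$\nabla F_{a,\theta}(w)=0,\qquad\Delta F_{a,\theta}(w)>0.$$
*Each $B_e$ is bounded by $C_m$ together with its first two derivatives, and each point lies in at most $C_m$ of their supports.*

The function $F_{a,\theta}$ is affine in $(a,\theta)$, which allows us to vary it smoothly with $x$. Lemma 3 and the next theorem are proved in Appendices A.4 and A.5.

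**Theorem 2.** *For every $m\ge2$, there are $c_m,C_m>0$ such that the following holds. Let $N\ge1$, $n\ge C_mN\log(N+1)$, and $\mathcal X=\mathcal B$. There exist a smooth $f$ satisfying Assumptions 1 and 3 and a number $\varepsilon\ge c_mN^{-2/(m-1)}$ such that (4) holds for every $N$-response model $U$ of $f$. In particular, $\mathcal E_N(f)\ge\varepsilon$.*

Assumption 3 is qualitative, and the curvature at the saddles of this instance has no uniform positive lower bound.

**Remark 2 (The PL condition).** The lower bound needs nonglobal KKT points. Suppose that Assumption 1 holds and that every KKT point is a global maximizer, as is the case under the PL condition of Luo et al. (2026). Put $z^0\equiv0$ and $z^{k+1}(x):=T(x,z^k(x))$. Each step increases $f(x,\cdot)$ by at least $\frac12\|z^{k+1}(x)-z^k(x)\|^2$, so every accumulation point is a KKT point. Hence $f(x,z^k(x))\uparrow V(x)$. The convergence is uniform by Dini's theorem, and therefore $\mathcal E_1(f)=0$.

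### 2.4. The role of the outer dimension

The following proposition describes what happens when $N$ passes $n$. Part (a) rests on the classical covering of $\mathbb R^n$ by $n+1$ families of separated small sets; see Krieg et al. (2024) for a recent use. The proof is in Appendix A.6.

**Proposition 1.**

*(a) Suppose that Assumption 1 holds and $N\ge n+1$. For every $\Lambda>0$, there are $N$ responses, each $\Lambda$-Lipschitz, with $V-V_Z\le C_{m,n}\Lambda^{-1}N^{-2/m}$ on $\mathcal X$, where $C_{m,n}$ depends only on $m$ and $n$. Hence $\mathcal E_N(f)=0$.*

*(b) If $\mathcal X=[0,1]^n$ and $N\le n$, some $f$ satisfying Assumption 1 has $\mathcal E_N(f)\ge c_mN^{-2/m}$.*

*(c) Let $\mathcal X=[0,1]^n$, $n\ge m$, and $\Lambda\ge1$. There is a quadratic $f$ satisfying Assumption 1 such that, for every $N$, every family of $N$ responses that are $\Lambda$-Lipschitz has $\max_{\mathcal X}(V-V_Z)\ge c_m\Lambda^{-1}N^{-2/m}$.*

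Thus, on a fixed cube of dimension $n\ge m$, the worst-case order $N^{-2/m}$ can be improved only by letting the Lipschitz constants of the responses grow without bound.

## 3. A dissection method for inner problems without spurious local maximizers

We now show that Theorem 2 is sharp. The method adapts the separator search of Llewellyn et al. (1989) so that its output is continuous in $x$. It uses global maximization, and its purpose is to establish what responses can attain.

### 3.1. Algorithm framework

The *wall* of a closed dyadic cube $Q\subset\mathcal Y$ is the union of its $m$ central sections by coordinate hyperplanes. It divides $Q$ into $2^m$ closed children, which we order once and for all. For a nonempty compact set $A\subset\mathcal Y$, define the continuous function
$$g_A(x):=V(x)-\max_{y\in A}f(x,y)\ge0.$$

**Algorithm 1 (Dissection responses).**

1. **Input:** $x\in\mathcal X$ and an integer $J\ge0$. Set $Q_0:=\mathcal Y$ and $\gamma_0:=4^{-J}$.
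2. For $k=0,\dots,J$, perform Steps 3–5.
3. Let $W_k$ be the wall of $Q_k$ if $k<J$, and let $W_J:=Q_J$. Write $Q_k=o_k+[0,2^{-k}]^m$.
4. For each $u\in(W_k-o_k)\cap2^{-J}\mathbb Z^m$, output
$$z_{k,u}(x):=\frac{\gamma_k}{\gamma_0}\,(o_k+u).$$
5. Set $\gamma_{k+1}:=\min\{\gamma_k,g_{W_k}(x)\}$. If $k<J$, let $Q_{k+1}$ be the first child of $Q_k$ that contains a global maximizer of $f(x,\cdot)$.

The set of indices $(k,u)$ does not depend on $x$. All outputs lie in $\mathcal Y$, because $0\le\gamma_k\le\gamma_0$.

### 3.2. Accuracy analysis

The selected cube $Q_k$ can jump as $x$ varies. Under Assumption 2, a jump requires a global maximizer on an earlier wall. At such a point the responses of level $k$ are not needed, and Step 4 has moved them to the origin. The next two results are proved in Appendix B.

**Lemma 4.** *Under Assumptions 1 and 2, for $0\le k\le J$, the function $\gamma_k$ is continuous on $\mathcal X$, and $Q_0,\dots,Q_k$ are locally constant on $\{\gamma_k>0\}$. Consequently, every $z_{k,u}$ is continuous.*

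**Theorem 3.** *Let $m\ge2$, and suppose that Assumptions 1 and 2 hold. Algorithm 1 produces at most $C_m2^{J(m-1)}$ responses, and they satisfy $V-V_Z\le(1+m/8)4^{-J}$ on $\mathcal X$. Consequently, for all $n$ and $N$,*
$$\mathcal E_N(f)\le C_mN^{-2/(m-1)}.$$

## 4. Conclusion

For smooth minimax problems with inner set $[0,1]^m$, the number of continuous responses needed to guarantee a small error $\varepsilon$ in every outer dimension is $\Theta(\varepsilon^{-m/2})$. The one-step majorant on a grid already attains this order. For $m\ge2$, excluding spurious local maximizers reduces the number to $\Theta(\varepsilon^{-(m-1)/2})$, and a qualitative strict saddle condition brings no further reduction. We do not know whether the logarithm in the condition on $n$ can be removed for the unit ball.

## Appendix A. Proofs of the Results in Section 2

### A.1. Proof of Lemma 1

*The embedding.* Let $k:=\lfloor n/2\rfloor$, and draw $\xi_1,\dots,\xi_k$ independently and uniformly from $[-4/\delta,4/\delta]^d$. Put
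$$A(s):=\frac1k\sum_i\cos\langle\xi_i,s\rangle,\qquad S:=\{s\in[-R,R]^d:\|s\|_\infty\ge\delta\}.$$
For $s\in S$, we have
$$\mathbb EA(s)=\prod_l\frac{\sin(4s_l/\delta)}{4s_l/\delta}\le\frac14.$$
Hoeffding's inequality gives $\operatorname{Prob}(A(s)>\frac38)\le e^{-k/128}$.

The set $S$ contains a $\delta/(32d)$-net in the maximum norm with at most $(65Rd/\delta)^d$ points. By (3) and a union bound, some realization has $A\le\frac38$ on this net. Since $A$ is $(4d/\delta)$-Lipschitz in that norm, this realization has $A\le\frac12$ on $S$.

Define $\Psi(p):=k^{-1/2}(\cos\langle\xi_i,p\rangle,\sin\langle\xi_i,p\rangle)_{i\le k}$, appending a zero if $n$ is odd. Then $\|\Psi(p)\|=1$ and $\|\Psi(p)-\Psi(p')\|^2=2-2A(p-p')$. Therefore
$$\|\Psi(p)-\Psi(p')\|<1\quad\Longrightarrow\quad\|p-p'\|_\infty<\delta.\tag{5}$$

*Part (a).* Let $\rho(x):=\operatorname{dist}(x,\Psi(\mathcal P))$, and set
$$\Omega:=\{\rho<\tfrac14\},\qquad\mathcal P(x):=\{p:\|\Psi(p)-x\|<\tfrac12\}.$$
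By (5), $\mathcal P(x)$ has diameter at most $\delta$. Clearly $p\in\mathcal P(\Psi(p))$.

Choose an ordered finite subset of $\mathcal P$ whose image is $\frac1{16}$-dense in $\Psi(\mathcal P)$. Let $D(x)$ be its first point whose image is nearest to $x$. Let $\varphi$ be the product of $n$ copies of a fixed smooth compactly supported probability density, rescaled to have support in $[-\frac1{16\sqrt n},\frac1{16\sqrt n}]$. Define $\mu_x$ by
$$\int\alpha\,d\mu_x:=\int\alpha(D(u))\,\varphi(x-u)\,du.$$
If $x\in\Omega$ and $\|u-x\|\le\frac1{16}$, then $\|\Psi(D(u))-x\|\le\rho(x)+\frac3{16}<\frac12$. Thus $D(u)\in\mathcal P(x)$.

*Part (b).* The convolution above is smooth. The derivatives of $\varphi$ integrate to zero, so after differentiating at $x\in\Omega$ we may subtract the constant $\alpha(D(x))$ from $\alpha(D(u))$. The difference is at most $\Lambda\delta$ in absolute value. Every first or second partial derivative of $\varphi$ has $L^1$ norm at most $Cn$. Summing over at most $n^2$ entries gives the bound.

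*Part (c).* We have $\rho(x)^2=\|x\|^2+1-2s(x)$, where $s(x):=\max_p\langle x,\Psi(p)\rangle$ is convex and $1$-Lipschitz. Replace $s$ by its Moreau envelope with parameter $10^{-4}$, and then mollify at radius $10^{-4}$. The resulting function differs from $s$ by at most $2\cdot10^{-4}$. Its gradient has norm at most $1$, and its Hessian has norm at most $10^4$.

We obtain a smooth function $r$ with $|r-\rho^2|\le10^{-3}$, whose gradient and Hessian are bounded by $C$ on $\mathcal B$. Let $\chi_1$ be a fixed smooth function of $r$, with values in $[0,1]$, that equals $1$ for $r\le0.01$ and $0$ for $r\ge0.02$. Define $\chi_2$ in the same way with the thresholds $0.02$ and $0.03$. Since $\rho(0)=1$, all assertions follow. $\square$

### A.2. Proof of Theorem 1

Take $R:=\lceil4N^{1/m}\rceil$ and the height system $h_v:=b_v$. For later use, the argument is written for an arbitrary height system with $R\le C_mN$ and $K\le C_mN^2$.

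*Step 1: averaged heights.* Put $\delta:=\eta/(16n^3)$. For $n\ge N$, the right-hand side of (3) is at most $C_mN\log(2n)$. Hence (3) holds when $n\ge C_mN\log(N+1)$ with $C_m$ large enough. Apply Lemma 1 and define
$$a_\sigma(x):=\int\min_{v\in\Gamma(\sigma)}h_v\,d\mu_x.\tag{6}$$
By Lemma 1(b), these functions have gradients and Hessians bounded by $C$ on $\Omega$.

Let $F(x,w):=H_{a(x)}(w)$. We use only that $F$ is smooth and that, on $\Omega\times[0,R]^m$,
$$|F(x,w)-H_{a(x)}(w)|\le\tfrac1{12},\qquad\|\nabla_x^i\nabla_w^jF(x,w)\|\le C_m\quad(0\le i,j\le2).\tag{7}$$
The derivative bounds hold because at most $C_m$ terms of $H_a$ are nonzero near any point.

*Step 2: peaks and pits.* Let $x\in\Omega$, choose $p\in\mathcal P(x)$, and take $v$ from (H2). Then $H_{a(x)}(v)=a_v(x)\ge1-2\delta$. Since $\delta\le\frac1{160}$, we obtain
$$\max_{w\in[0,R]^m}F(x,w)\ge\tfrac23,\qquad\forall x\in\Omega.\tag{8}$$

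Now let $x=\Psi(p)$. If $\|\sigma-p_j\|_\infty<\frac38$, every $v\in\Gamma(\sigma)$ satisfies $\|v-p_j\|_\infty\le1$. Since $p\in\mathcal P(x)$, condition (H1) gives $a_\sigma(x)\le2\delta$. Hence
$$F(\Psi(p),p_j)\le\tfrac13,\qquad\forall p\in\mathcal P,\ j=1,\dots,N.\tag{9}$$

*Step 3: the objective.* Fix a smooth function $\Phi$ with $\Phi'>0$ on $(-\infty,\frac23)$, $\Phi=0$ on $[\frac23,\infty)$, and $\Phi(\frac13)=-2$. Set $\varepsilon:=c_mR^{-2}$ and
$$f(x,y):=\varepsilon\big[\chi_2(x)+\chi_1(x)\,\Phi(F(x,Ry))\big].\tag{10}$$
By (7) and Lemma 1(c), we have $\|\nabla_x^i\nabla_y^jf\|\le C_m\varepsilon R^j$ on $\mathcal B\times\mathcal Y$ for $0\le i,j\le2$. These derivatives include all those needed for Assumption 1, which therefore holds when $c_m$ is small.

By (8), $V=\varepsilon\chi_2$. Thus $\nu^*=0$ and $\max_{\mathcal X}V=\varepsilon$.

*Step 4: the fixed point.* Let $U$ be an $N$-response model with responses $z_1,\dots,z_N$. The map
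$$p\mapsto\big(Rz_1(\Psi(p)),\dots,Rz_N(\Psi(p))\big)$$
sends the cube $\mathcal P$ continuously into itself. By Brouwer's theorem, it has a fixed point $p$. At $x=\Psi(p)$, relations (9) and (10) give $f(x,z_j(x))\le-\varepsilon$ for every $j$. Hence $\min_{\mathcal X}U\le-\varepsilon$.

If $\bar x$ minimizes $U$, then $\min_yf(\bar x,y)<0$, which forces $\chi_1(\bar x)>0$. Consequently, $\chi_2(\bar x)=1$ and $V(\bar x)=\varepsilon$. This proves (4), and the choice of $R$ gives $\varepsilon\ge c_mN^{-2/m}$. $\square$

### A.3. Proof of Lemma 2

Fix $p$ and omit it from the notation. Call a subset of $\Gamma$ *large* if it is connected and has more than $K/2$ vertices. Any two large sets intersect.

We first find a large set $S_1$ on which $b=1$. Join each ordered pair $(u,u')$ of vertices by the path that changes the coordinates one after another. A vertex $v$ lies on the $l$th leg only if $u'_i=v_i$ for $i<l$ and $u_i=v_i$ for $i>l$. It therefore lies on at most $m(R+1)^{m+1}$ of these paths. The number of paths meeting $\{b<1\}$ is at most
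$$4^mN\,m(R+1)^{m+1}<K^2/2.$$
Hence some vertex is joined to more than $K/2$ vertices by paths within $\{b=1\}$. Their union is the required set $S_1$.

Define
$$\bar b_v:=\max_{\substack{S\text{ large}\\ v\in S}}\ \min_{u\in S}b_u\in[0,b_v],$$
so that $\bar b=1$ on $S_1$. Then put
$$h_v:=\max_{v=v_0,v_1,\dots,v_k}\ \min\Big\{\min_{0\le i\le k}(b_{v_i}-i\eta),\ \ 2\bar b_{v_k}-1-k\eta\Big\}.$$
The maximum is over all simple paths starting at $v$, including the path with $k=0$. The index sets do not depend on $p$, so $\bar b_v$ is $1$-Lipschitz and $h_v$ is $2$-Lipschitz.

The path with $k=0$ has value $2\bar b_v-1$. Thus $2\bar b_v-1\le h_v\le b_v$, which gives $h_v\in[-1,1]$, (H1), and (H2).

A large set attaining $\bar b_v$ meets $S_1$. It therefore contains a simple path from $v$ to a vertex with $\bar b=1$, and this path shows that
$$h_v\ge\bar b_v-K\eta=\bar b_v-\tfrac1{10}.$$
If the path with $k=0$ is optimal, then $2\bar b_v-1\ge\bar b_v-\frac1{10}$. In that case $\bar b_v\ge\frac9{10}$ and $h_v\ge\frac45$. Otherwise, deleting the first vertex of an optimal path gives $h_{v_1}\ge h_v+\eta$. This proves (H3). $\square$

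### A.4. Proof of Lemma 3

*Construction of the barriers.* We have $\partial_lG=-2\pi\sin^2(\pi w_l)\sin(2\pi w_l)$, so the critical set of $G$ is $\frac12\mathbb Z^m$. At every critical point outside $\mathbb Z^m$, we have $\Delta G\ge4\pi^2$. By periodicity and compactness, there is $\kappa>0$, depending only on $m$, such that
$$\Delta G(w)+\kappa\|\nabla G(w)\|>0\qquad\text{if }\operatorname{dist}(w,\mathbb Z^m)\ge\tfrac1{100}.\tag{11}$$

Let $\omega(s):=\exp(-(\kappa+200m+2)/s)$ for $s>0$, and $\omega(s):=0$ otherwise. Direct differentiation gives $\omega''\ge(\kappa+200m)\,\omega'\ge0$ on $(-\infty,1]$. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac34]$ and $0$ on $[\frac45,\infty)$.

For $e=(v,u)$, write $w=v+t(u-v)+w^\perp$ with $w^\perp\perp u-v$, and define
$$\phi_e(w):=t+\tfrac1{10}-100\|w^\perp\|^2,\qquad B_e(w):=M\zeta(t)\,\omega(\phi_e(w)),$$
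where $M>0$ is chosen below. The support of $B_e$ lies in the closed tube
$$S_e:=\{-\tfrac1{10}\le t\le\tfrac45,\ \|w^\perp\|\le\tfrac1{10}\}.$$
Since $\|\nabla\phi_e\|\ge1$ and $\Delta\phi_e=-200(m-1)$, for $t<\frac34$ we have
$$\Delta B_e=M\big(\omega''(\phi_e)\|\nabla\phi_e\|^2+\omega'(\phi_e)\Delta\phi_e\big)\ge\kappa M\omega'(\phi_e)\|\nabla\phi_e\|=\kappa\|\nabla B_e\|.\tag{12}$$
If $\|w-v\|\le\frac1{100}$, then $\phi_e(w)\ge0.08$. We can therefore choose $M$, depending only on $m$, so that
$$\Delta B_e(w)>\sup|\Delta G|\qquad\text{if }\|w-v\|\le\tfrac1{100}.\tag{13}$$

The stated bounds on the $B_e$ and on the overlap of their supports follow from this definition. Choose $\tau_m>0$, depending only on $m$, so small that
$$\tau_m\sup\Big(|G|+\sum_eB_e\Big)\le\tfrac1{12},\qquad\tau_m\sup\|\nabla B_e\|\le\tfrac14\min_{[1/5,1/4]}|\lambda'|.\tag{14}$$
Write $F:=F_{a,\theta}$ and $H:=H_a$. The first inequality in (14) gives $|F-H|\le\frac1{12}$. Let $w$ be a KKT point with $F(w)\le\frac23$.

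*Step 1: the gradient vanishes.* If $0<w_l<R$, then $\partial_lF(w)=0$ by the KKT condition. Suppose that $w_l\in\{0,R\}$, so that $\partial_lH(w)=\partial_lG(w)=0$. Consider an edge $e$ with $w\in S_e$.

- If $e$ is not parallel to the $l$th axis, then $w_l^\perp$ is an integer of absolute value at most $\frac1{10}$. Thus $w_l^\perp=0$ and $\partial_lB_e(w)=0$.
- If $e$ is parallel to that axis, then $t=0$, the edge points into the cube, and $\partial_tB_e(w)\ge0$.

The inward derivative of $F$ is therefore nonnegative, and the KKT condition makes it zero. Hence $\nabla F(w)=0$.

*Step 2: the far ends of the tubes.* Call $e=(v,u)$ *active* if $\theta_e>0$. By (A2) and the definition of $H$, on a neighborhood of an active tube $S_e$ we have
$$H=a_v+(a_u-a_v)\,\lambda(1-t).\tag{15}$$

Suppose that $w\in S_e$ with $e$ active and $t\ge\frac35$. The coordinate of $w$ along $e$ is at distance at least $\frac15$ from the integers. The only other tube that can contain $w$ is therefore $S_{(u,v)}$, which is inactive by (A2).

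We have $\partial_tG(w)>0$. For $t\le\frac34$, both $\partial_tH$ and $\partial_tB_e$ are nonnegative. For $\frac34\le t\le\frac45$, relations (14) and (15), together with $a_u-a_v\ge\eta/4$, give $\partial_tH\ge\tau_m\eta|\partial_tB_e|$. In both cases $\partial_tF(w)>0$, contrary to Step 1.

Thus $t<\frac35$ for every active tube containing $w$. In particular, $\Delta B_e(w)\ge\kappa\|\nabla B_e(w)\|$ for all active edges, by (12).

*Step 3: $H$ is constant near $w$.* If $w$ lies in an active tube, this follows from (15) and $t<\frac35<\frac58$.

Otherwise, $F=H+\tau_m\eta G$ near $w$. By (A1), $H$ does not decrease when one coordinate moves toward its nearest integer. Hence $\partial_lH$ is either zero or has the sign of $-\sin(2\pi w_l)$. The derivative $\partial_lG$ has that sign strictly unless $w_l\in\frac12\mathbb Z$. Step 1 therefore forces $w\in\Sigma$, and $H$ is constant near every point of $\Sigma$.

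*Step 4: the Laplacian is positive.* By Steps 1 and 3, at $w$ we have
$$\nabla G=-\sum_e\theta_e\nabla B_e,\qquad\frac{\Delta F}{\tau_m\eta}=\Delta G+\sum_e\theta_e\Delta B_e.$$
By Step 2, every term of the last sum is nonnegative, and the sum is at least $\kappa\|\nabla G\|$. If $\operatorname{dist}(w,\mathbb Z^m)\ge\frac1{100}$, then (11) gives $\Delta F(w)>0$.

Otherwise $\|w-v\|<\frac1{100}$ for some $v\in\Gamma$, and
$$a_v=H(w)\le\tfrac23+\tfrac1{12}=\tfrac34.$$
By (A3), some edge leaving $v$ has weight one, and (13) gives $\Delta F(w)>0$. $\square$

### A.5. Proof of Theorem 2

Take $R:=\lceil(2m4^mN)^{1/(m-1)}\rceil$ and the height system of Lemma 2. Since $m\ge2$, we have $R\le C_mN$ and $K\le C_mN^2$. Define $\delta$ and $a(x)$ as in Appendix A.2, and put
$$\theta_{(v,u)}(x):=\int\Pi_{[0,1]}\Big(\frac{4(h_u-h_v)}\eta-2\Big)\,d\mu_x.$$
The integrand is $(16/\eta)$-Lipschitz. By Lemma 1(b) and the choice of $\delta$, the gradient and Hessian of each $\theta_e$ are bounded by $C$ on $\Omega$.

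We claim that $(a(x),\theta(x))$ is admissible for every $x\in\Omega$. On $\mathcal P(x)$, each difference $h_u-h_v$ varies by at most $4\delta\le\eta/4$.

- Condition (A1) follows directly from (6).
- If $\theta_{(v,u)}(x)>0$, then $h_u-h_v>\eta/2$ somewhere on $\mathcal P(x)$, so $h_u-h_v\ge\eta/4$ throughout $\mathcal P(x)$. Since $\Gamma((v+u)/2)=\{v,u\}$, integration gives (A2).
- If $a_v(x)\le\frac34$, then $h_v(p)<\frac45$ for some $p\in\mathcal P(x)$. The neighbor $u$ supplied by (H3) satisfies $h_u-h_v\ge3\eta/4$ throughout $\mathcal P(x)$. Hence $\theta_{(v,u)}(x)=1$, which is (A3).

By Lemma 3, the smooth function $F(x,w):=F_{a(x),\theta(x)}(w)$ satisfies (7). Steps 2–4 of Appendix A.2 thus apply without change. The function $f$ in (10) satisfies Assumption 1 and (4), with $\varepsilon=c_mR^{-2}$. By the choice of $R$, this is of order $N^{-2/(m-1)}$.

It remains to verify Assumption 3. If $\chi_1(x)=0$, every $y$ is a global maximizer. Suppose that $\chi_1(x)>0$, so that $x\in\Omega$, and let $y$ be a nonglobal KKT point. Then $F(x,Ry)<\frac23$, where $\Phi'>0$. Hence $Ry$ is a KKT point of $F(x,\cdot)$. Lemma 3 now yields $\nabla_yf(x,y)=0$ and
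$$\operatorname{tr}\nabla^2_{yy}f(x,y)=\varepsilon R^2\chi_1(x)\,\Phi'(F(x,Ry))\,\Delta_wF(x,Ry)>0.\qquad\square$$

### A.6. Proof of Proposition 1

(a) Let $k:=\lfloor(N/(n+1))^{1/m}\rfloor$ and $s:=(n+1)\sqrt m/(\Lambda k)$. Divide $\mathcal Y$ into $k^m$ equal closed cubes $Q$ with centers $y_Q$. For $i=0,\dots,n$, take the grid of cubes of side $s$ in $\mathbb R^n$, shifted by $\frac{is}{n+1}(1,\dots,1)$.

For each cell $S$ of grid $i$ that meets $\mathcal X$, choose $x_S\in S\cap\mathcal X$ and $y_{S,Q}\in\arg\max_Qf(x_S,\cdot)$. For $x\in S\cap\mathcal X$, set
$$z_{i,Q}(x):=y_Q+\min\Big\{1,\frac{2n+2}s\operatorname{dist}(x,\partial S)\Big\}(y_{S,Q}-y_Q).$$
These $(n+1)k^m\le N$ maps equal $y_Q$ on cell boundaries and are $\Lambda$-Lipschitz on each cell. They are therefore $\Lambda$-Lipschitz on $\mathcal X$.

Fix $x$, a maximizer $y^*$ of $f(x,\cdot)$, and a cube $Q\ni y^*$. Each coordinate of $x$ is at distance less than $s/(2n+2)$ from the corresponding hyperplanes of at most one grid. Hence some grid $i$ has a cell $S\ni x$ with $z_{i,Q}(x)=y_{S,Q}$.

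The function $f(\cdot,y^*)-f(\cdot,y_{S,Q})$ is nonpositive at $x_S$, and its gradient has norm at most $\sqrt m/k$. Therefore
$$V(x)-V_Z(x)\le\frac{s\sqrt{nm}}k=\frac{m(n+1)\sqrt n}{\Lambda k^2}.$$
This is the stated bound. Letting $\Lambda\to\infty$ gives $\mathcal E_N(f)=0$.

(b) Let $k:=\lceil(N+1)^{1/m}\rceil$. Choose smooth bumps $\psi_0,\dots,\psi_N:\mathbb R^m\to[0,1]$ with disjoint compact supports in $\mathcal Y$, maximum $1$, and $\|\nabla^j\psi_i\|\le C_mk^j$ for $j\le2$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Put
$$\alpha_i(x):=\phi(x_i)\quad(1\le i\le N),\qquad\alpha_0(x):=1-\phi(S(x)),\qquad S(x):=\sum_{i=1}^N\phi(x_i-\tfrac12)^2.$$
We have $\|\nabla S\|\le C\sqrt S$ and $\|\nabla^2S\|\le C$, and $\alpha_0$ vanishes where $S\ge\frac12$. Thus all $\alpha_i$ have gradients and Hessians bounded by $C$. The function $f:=c_mk^{-2}\sum_{i=0}^N\alpha_i(x)\psi_i(y)$ satisfies Assumption 1 for small $c_m$. Since $\max_i\alpha_i\equiv1$, we have $V\equiv c_mk^{-2}$.

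Given $Z$, let $d_i(x):=\min_j\operatorname{dist}(z_j(x),\operatorname{supp}\psi_i)$. There are $N+1$ supports and only $N$ responses, so $d_*(x):=\max_{0\le i\le N}d_i(x)>0$. By Brouwer's theorem, the map
$$x\mapsto d_*(x)^{-1}\big(d_1(x),\dots,d_N(x),0,\dots,0\big)$$
has a fixed point $x\in\mathcal X$. If $d_i(x)=0$ with $i\ge1$, then $x_i=0$ and $\alpha_i(x)=0$. If $d_0(x)=0$, then some $x_i=1$ and $\alpha_0(x)=0$. Hence $V_Z(x)=0$, which proves the bound.

(c) Let $\mu:=1/(2\Lambda)$ and $f:=c_m\big(\sum_{l\le m}x_ly_l-\frac\mu2\|y\|^2\big)$, with $c_m$ small enough for Assumption 1. At $x=(\mu u,0)$ with $u\in\mathcal Y$, we have
$$V(x)-f(x,y)=\tfrac12c_m\mu\|y-u\|^2.$$
Each map $u\mapsto z_j(\mu u,0)$ is a $\frac12$-contraction of $\mathcal Y$. If $u_j$ is its fixed point, then $\|z_j(\mu u,0)-u\|\ge\frac12\|u-u_j\|$. By comparing volumes, some $u\in\mathcal Y$ satisfies $\|u-u_j\|_\infty\ge\frac13N^{-1/m}$ for all $j$. At the corresponding $x$, the error is at least $c_m\mu N^{-2/m}/72$. $\square$

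## Appendix B. Proofs of the Results in Section 3

### B.1. Proof of Lemma 4

We use induction on $k$, the case $k=0$ being immediate. Suppose that the claim holds for some $k<J$. The function $\gamma_{k+1}$ is continuous on the relatively open set $\{\gamma_k>0\}$, where $W_k$ is locally constant. It is continuous at the remaining points because $0\le\gamma_{k+1}\le\gamma_k$.

Let $\gamma_{k+1}(x)>0$. Choose a neighborhood of $x$ on which $Q_0,\dots,Q_k$ are constant and $\gamma_{k+1}>\gamma_{k+1}(x)/2$. Let $Q$ be a child of $Q_k$. Its boundary relative to $\mathcal Y$ lies in $W_0\cup\dots\cup W_k$. For $x'$ in the neighborhood, take a maximizer of $f(x',\cdot)$ on $Q$.

- If it lies on that boundary, then $g_Q(x')\ge\gamma_{k+1}(x')>\gamma_{k+1}(x)/2$.
- Otherwise it is a local maximizer on $\mathcal Y$, and Assumption 2 gives $g_Q(x')=0$.

Since $g_Q$ is continuous, it is either identically zero or everywhere positive near $x$. The set of children containing a global maximizer is therefore constant near $x$, and so is $Q_{k+1}$. This completes the induction.

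It follows that $z_{k,u}$ is continuous on $\{\gamma_k>0\}$. At the other points, continuity follows from $\|z_{k,u}\|\le\sqrt m\,\gamma_k/\gamma_0$. $\square$

### B.2. Proof of Theorem 3

Let $A\subset\mathcal Y$ be a possibly degenerate axis-parallel box with corners in $2^{-J}\mathbb Z^m$, and let $y^*$ maximize $f(x,\cdot)$ on $A$. For each $l$, either $y_l^*$ is a multiple of $2^{-J}$ or $\partial_{y_l}f(x,y^*)=0$. Round $y^*$ to a nearest lattice point $y'\in A$. The linear Taylor term vanishes, so
$$f(x,y^*)-f(x,y')\le\tfrac12\|y'-y^*\|^2\le\tfrac m8\,4^{-J}.\tag{16}$$

Fix $x\in\mathcal X$. Since $Q_J$ contains a global maximizer, $\gamma_{J+1}(x)=0$. Let $k\le J$ be the largest index with $\gamma_k(x)=\gamma_0$. Then $g_{W_k}(x)<4^{-J}$, and the responses of level $k$ are exactly the lattice points of $W_k$. The set $W_k$ is a union of boxes to which (16) applies. Hence
$$V(x)-V_Z(x)\le(1+m/8)\,4^{-J}.$$

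The outputs are continuous by Lemma 4. Since $m\ge2$, their number is at most
$$2^m+m\sum_{k=0}^{J-1}\big(2^{J-k}+1\big)^{m-1}\le C_m2^{J(m-1)}.$$
If $N\ge C_m$, choose the largest $J$ for which the right-hand side is at most $N$, and repeat responses as needed. Then $4^{-J}\le4(C_m/N)^{2/(m-1)}$, which proves the bound on $\mathcal E_N(f)$. For the finitely many smaller values of $N$, the bound follows from $\mathcal E_N(f)\le\sqrt m$ after enlarging the constant. $\square$
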